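\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}[1]{\langle #1\rangle}

\begin{document}
\title{Polynomial Alignment Can Buy Secrecy Against Passively Corrupted Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alignment schemes for the $K$-user Gaussian wiretap multiple access channel hide each message behind the signals of the other users. We ask how much secrecy is possible when an unknown set of $T$ users, $1\le T\le K-2$, follow the protocol but reveal everything they know to the eavesdropper. The channel gains are fixed and known to all parties. When the ratios of the eavesdropper's gains to the receiver's gains are algebraically independent, we determine the secure degrees of freedom (DoF) region. Its largest sum is $\frac{K(K-T-1)}{K(K-T-1)+1}$, which is still $\frac{K}{K+1}$ when only two users are honest. For almost all gains, we also find the secure capacity region at every SNR within $c\,(1+C)^{T/(T+1)}$ bits, where $C$ is the sum capacity without secrecy and $c$ depends on the gains. Finally, under the same independence condition, we find the optimal DoF tradeoff between total and secret throughput, and show that one code attains it for all $T$ at once. The scheme uses constellations of polynomials in $T$ real numbers, chosen so that the gain ratios satisfy the parity checks of a maximum distance separable code.
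\end{abstract}

\section{Introduction}
In the Gaussian Multiple Access Channel (MAC) with an external eavesdropper, users can protect one another. With i.i.d.\ Gaussian codes the benefit stays bounded as the SNR grows~\cite{TY2}. With signal alignment it does not. The scheme of~\cite{BMK} achieves $\frac{K-1}{K}$ secure Degrees of Freedom (DoF), and Xie and Ulukus~\cite{XU1,XU2} found the optimal sum $\frac{K(K-1)}{K(K-1)+1}$ and the whole region. Babaheidarian and Salimi~\cite{BS} carried alignment to finite SNR by compute-and-forward, with $\frac{K-1}{K}$ secure DoF, and their scheme was extended in~\cite{BSP} to reach the optimal sum.

These gains rest on trust. The secrecy proof in~\cite{BS} applies the crypto lemma with the codeword of one user as the pad for all the others, so it fails if that user shows its codeword to the eavesdropper. In~\cite{XU1,BSP}, each direction at the eavesdropper is jammed by one user, and corrupting any user exposes a combination of the other users' message symbols. It is thus natural to ask what secrecy costs when some $T$ users are corrupted and the others do not know which.

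Two extreme cases were formulated by Tekin and Yener~\cite{TY1}. Their collective constraint corresponds to $T=0$. Their individual constraint corresponds to $T=K-1$, where no secure DoF remain. The closest DoF study we know is that of Banawan and Ulukus~\cite{BU}, who consider users that stop jamming or jam on purpose, and the response of the remaining users. Our corrupted users give no sign of themselves, so one code has to withstand every coalition.

We settle the secure DoF for all the intermediate values of $T$, for algebraically independent gain ratios. The cost of corruption turns out to be small. Even if all but two users are corrupted, the secure sum DoF is $\frac{K}{K+1}$, which exceeds what~\cite{BMK,BS} obtain with no corruption. For almost all gains we give a finite-SNR form of this result, with a gap of order $(\log \mathrm{SNR})^{T/(T+1)}$. We also solve, at the DoF level, the problem in which $T$ is not fixed in advance.

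Section II defines the model. Section III states the results and compares them with earlier schemes. Section IV contains the proofs, and Section V concludes. A Diophantine lemma, needed only at finite SNR, is proved in the Appendix.

\section{Problem Statement}
There are $K\ge3$ users, indexed by $[K]\triangleq\{1,\dots,K\}$. Over $N$ channel uses, the receiver and the eavesdropper observe
\begin{equation}
\by=\sum_{\ell=1}^K h_\ell\bx_\ell+\bz,\qquad \by_E=\sum_{\ell=1}^K g_\ell\bx_\ell+\bz_E .
\end{equation}
The noises are independent with i.i.d.\ $\mathcal N(0,1)$ entries, and $\|\bx_\ell\|^2\le NP$. The gains are real, nonzero, constant and known to everyone. Logarithms are binary, $[x]^+\triangleq\max(x,0)$, and
\[
\mu_\ell\triangleq\frac{g_\ell}{h_\ell},\qquad C\triangleq\frac12\log\left(1+\|\mathbf h\|^2P\right).
\]
We call the gains \emph{generic} if $\mu_1,\dots,\mu_K$ are algebraically independent over $\mathbb Q$. Almost all gains are generic.

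The message $W_\ell$ of user $\ell$ is a uniform string of $NR_\ell$ bits, and $R_\Sigma\triangleq\sum_\ell R_\ell$. The input $\bx_\ell$ is a function of $W_\ell$ and of private randomness $\Omega_\ell$. All the $W_\ell$ and $\Omega_\ell$ are independent. A coalition $\cT\subset[K]$ transmits as prescribed, but hands $(W_\cT,\Omega_\cT)$ to the eavesdropper. The remaining users form the honest set $\cS\triangleq[K]\setminus\cT$.

\begin{defi}[$T$-secure rates]
A tuple $(R_1,\dots,R_K)$ is $T$-securely achievable if there is a sequence of codes for which the probability of error in decoding $W_1,\dots,W_K$ from $\by$ vanishes, and
\begin{equation}\label{sec}
I(W_\cS;\by_E,W_\cT,\Omega_\cT)\to0\quad\text{for all }|\cT|\le T .
\end{equation}
The $T$-secure DoF region consists of the limits of $(R_1,\dots,R_K)/C$ along achievable tuples as $P\to\infty$.
\end{defi}

The eavesdropper can subtract the signals of the coalition, so the information in (\ref{sec}) equals $I(W_\cS;\by_\cS)$, where
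\[
\by_\cS\triangleq\sum_{\ell\in\cS}g_\ell\bx_\ell+\bz_E .
\]
Hence (\ref{sec}) also says that secrecy survives when any $T$ users fall silent.

\begin{defi}[Graded secrecy]
In a graded code, the receiver decodes all the messages, and each $W_\ell$ has prefixes $W_\ell^{(0)},\dots,W_\ell^{(K-2)}$ of nonincreasing lengths. For every $T$, condition (\ref{sec}) is required with $W^{(T)}_\cS$ in place of $W_\cS$. We write $d$ for the sum DoF of the full messages and $s_T$ for the sum DoF of the prefixes $W_\ell^{(T)}$.
\end{defi}

\section{Main Results}
We begin with an outer bound. It follows the converse of~\cite{XU1,XU2}, applied to one honest set, and it needs only weak secrecy. Let $\gamma_\ell\triangleq\big|\log|\mu_\ell|\big|$ and $\gamma\triangleq\sum_\ell\gamma_\ell$.

\begin{proposition}\label{conv}
Fix any nonzero gains and any $P>0$. Consider codes of rates $R_\ell$ with vanishing error probability, and let $W'_\ell$ be a prefix of $W_\ell$ of rate $R'_\ell$. If $I(W'_\cS;\by_\cS)=o(N)$ for a set $\cS$, then every $i\in\cS$ satisfies
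\begin{equation}\label{key}
R_i'\le\sum_{j\in\cS\setminus\{i\}}\left(C-R_\Sigma+R_j-R_j'\right)+\gamma .
\end{equation}
\end{proposition}

The main task is to meet this bound for all honest sets with a single code. Define
\[
\cD_T\triangleq\Big\{\mathbf d\ge0:\ d_\ell\le(K-T-1)\Big(1-\sum_{j}d_j\Big)\ \forall\ell\Big\}.
\]

\begin{theorem}\label{th1}
Let $1\le T\le K-2$. For generic gains, the $T$-secure DoF region is $\cD_T$. In particular, the $T$-secure sum DoF is
\begin{equation}\label{dstar}
d_T^*\triangleq\frac{K(K-T-1)}{K(K-T-1)+1}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th2}
Let $1\le T\le K-2$. For all nonzero gains and all $P>0$, every $T$-securely achievable tuple satisfies
\begin{equation}\label{outer}
R_\ell\le(K-T-1)(C-R_\Sigma)+\gamma\quad\forall\ell .
\end{equation}
For almost all gains there is a constant $c=c(\mathbf h,\mathbf g)$ such that, for every $P>0$ and every $\mathbf d\in\cD_T$, the rates
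\begin{equation}\label{inner}
R_\ell=\Big[d_\ell\,C-c\,(1+C)^{\frac{T}{T+1}}\Big]^+
\end{equation}
are $T$-securely achievable. For such gains, the $T$-secure sum capacity is $d_T^*C+O\big(C^{T/(T+1)}\big)$ as $P\to\infty$.
\end{theorem}

\begin{theorem}\label{th3}
For generic gains, a tuple $d\ge s_0\ge\dots\ge s_{K-2}\ge0$ is achievable by graded codes if and only if $d\le1$ and
\begin{equation}\label{graded}
s_T\le\frac{K-T-1}{K-T}\,\big(K-(K-1)d\big)
\end{equation}
for all $0\le T\le K-2$.
\end{theorem}

Thus, once the total DoF is chosen, there is no conflict between protecting against small coalitions and protecting against large ones.

The method also covers a $K$-user form of the MAC with confidential messages~\cite{LP}, in which the users are the eavesdroppers.

\begin{corollary}\label{cor}
Suppose that there is no external eavesdropper, and that each user $j$ overhears $\sum_{\ell\ne j}g_{j\ell}\bx_\ell$ in unit Gaussian noise. The users do not collude and do not use what they hear for encoding. If the information each user gains about the other messages must vanish, then for almost all gains the secure DoF region is $\cD_1$, with sum $1-(K-1)^{-2}$.
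\end{corollary}

\subsection*{Comparison to the prior works}
At $T=0$, the formulas for $\cD_T$ and $d_T^*$ reduce to those of~\cite{XU1,XU2}. Theorem~\ref{th3} also shows in what sense the value $\frac{K-1}{K}$ of~\cite{BS} is optimal. The receiver in~\cite{BS} decodes every codeword, including its random part, for a total of $d=1$. At $d=1$, the bound (\ref{graded}) reads $s_0\le\frac{K-1}{K}$.

The earlier signal structures can be made $T$-secure by spending more rate on binning. As the proof of Theorem~\ref{th3} shows, this gives $\frac{K-T-1}{K-T}$ secure DoF for the structure of~\cite{BMK,BS}, and $\frac{K^2}{K^2-K+1}$ times as much for that of~\cite{XU1,BSP}. For $T=K-2$ and large $K$ both values tend to $\frac12$, while $d_T^*$ tends to $1$. Table~\ref{tab} gives examples.

\begin{table}[t]
\caption{$T$-secure sum DoF}\label{tab}
\centering
\begin{tabular}{c|ccc}
$(K,T)$ & \cite{BMK,BS} + binning & \cite{XU1,BSP} + binning & Theorem~\ref{th1}\\\hline
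$(3,1)$ & 0.500 & 0.643 & 0.750\\
$(10,5)$ & 0.800 & 0.879 & 0.976\\
$(10,8)$ & 0.500 & 0.549 & 0.909
\end{tabular}
\end{table}

The obstacle is as follows. Jamming signals that align at the receiver reach the eavesdropper along $\mu_1,\dots,\mu_K$. These numbers are independent over $\mathbb Q$, so with integer constellations no jammer can stand in for another. We make them dependent by enlarging the field of scalars. For $K=3$ and $T=1$, define $a$ by
\[
(1-a)\mu_1+(2-a)\mu_2+(3-a)\mu_3=0 .
\]
Over $\mathbb Q(a)$, any two of the jamming directions now span the third. Yet the four numbers $1,\frac{\mu_2}{\mu_1},\frac{\mu_3}{\mu_2},\frac{\mu_1}{\mu_3}$ remain independent over $\mathbb Q(a)$. The receiver can use one for the jamming and three for the messages, which gives $\frac34$.

This choice of field is the main step. The other ingredients have known sources. The precoders are a subset of those in~\cite{XU1}. Polynomial constellations that are almost closed under multiplication come from asymptotic and real interference alignment~\cite{CJ,Mot}. Maximum distance separable (MDS) codes are a standard defense against coalitions~\cite{MS}, and separating streams by their poles is in the spirit of cross subspace alignment~\cite{JSJ}. As in~\cite{BS}, we bound the leakage of an inner code by counting the values of the eavesdropper's noiseless signal, and remove it with a random outer code.

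\section{Proofs of the Main Results}
The scheme has a design parameter $\tau\in\{0,\dots,K-2\}$, and we set $m\triangleq K-\tau\ge2$. Theorems~\ref{th1} and~\ref{th2} use $\tau=T$. User indices are added modulo $K$. The gains are generic except in the proof of the converse. Constants $c_1,c_2,\dots$ depend only on $K$ and the gains.

The codebook is built in three steps. The first step is to choose the field. Let
\begin{equation}\label{adef}
a_t\triangleq\frac{\sum_{\ell=1}^K\ell^{\,t}\mu_\ell}{\sum_{\ell=1}^K\mu_\ell},\qquad t=1,\dots,\tau,
\end{equation}
and put $a\triangleq(a_1,\dots,a_\tau)$, $\F\triangleq\mathbb Q(a)$ and $\theta\triangleq(\mu_1,\dots,\mu_m)$.

\begin{lemma}\label{field}
(i) The $K$ numbers $(a,\theta)$ are algebraically independent, and any $m$ of the $\mu_\ell$ form a basis of the $\F$-span of $\mu_1,\dots,\mu_K$.
(ii) The number $1$ and the ratios $\mu_{\ell+k}/\mu_\ell$, for $\ell\in[K]$ and $1\le k\le m-1$, are linearly independent over $\F$.
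\end{lemma}
\begin{IEEEproof}
The sums $\sum_\ell\ell^{\,t}\mu_\ell$, $0\le t\le\tau$, are linearly independent rational forms in the $\mu_\ell$. They are therefore algebraically independent, and so are $a_1,\dots,a_\tau$. By (\ref{adef}),
\begin{equation}\label{checks}
\sum_{\ell=1}^K(\ell^{\,t}-a_t)\,\mu_\ell=0,\qquad t=1,\dots,\tau .
\end{equation}
Each $\tau\times\tau$ minor of this system is an integer polynomial in $a$. Its constant term is a nonzero multiple of a Vandermonde determinant, so the minor is nonzero. Thus (\ref{checks}) are the parity checks of an MDS code over $\F$, and any $\tau$ of the $\mu_\ell$ are $\F$-linear combinations of the other $m$. In particular $\mathbb Q(a,\theta)=\mathbb Q(\mu_1,\dots,\mu_K)$. This field has transcendence degree $K$, so $(a,\theta)$ is algebraically independent. The span therefore has dimension exactly $m$, which proves (i).

By (i), $\F[\theta]$ is a polynomial ring, and the $\mu_\ell$ are linear forms in it. They are pairwise nonproportional because $m\ge2$. A linear relation in (ii) has the form $f_0+\sum_\ell f_\ell/\mu_\ell=0$, with $f_0\in\F$ and with $f_\ell$ an $\F$-linear combination of $\mu_{\ell+1},\dots,\mu_{\ell+m-1}$. Multiplying by $\prod_j\mu_j$ shows that $\mu_\ell$ divides $f_\ell\prod_{j\ne\ell}\mu_j$, and hence divides $f_\ell$. So $f_\ell\in\F\mu_\ell$. Since $\mu_\ell,\dots,\mu_{\ell+m-1}$ is a basis, all the coefficients in $f_\ell$ vanish. Then $f_0=0$ as well.
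\end{IEEEproof}

The second step is the inner code. Fix integers $D,M\ge1$. Let $\cP_D$ be the set of polynomials in $\tau$ variables that have degree less than $D$ in each variable and coefficients in $\{0,\dots,2^D-1\}$. A \emph{symbol} is an element of $\cP_D^M$, and it carries
\[
B\triangleq MD^{\tau+1}
\]
bits. To any $M$-tuple $p$ of polynomials we assign the real value $\val{p}\triangleq\sum_{b=1}^M\xi_b\,p_b(a)$, where $\xi\in[0,1]^M$ is chosen below.

Let $\cK\subseteq[K]$ be a nonempty set of \emph{active} users. In each channel use, every user has a jamming symbol $U_\ell$, and every active user also has message symbols $V_\ell=(V_{\ell,1},\dots,V_{\ell,m-1})$. In the analysis of the inner code, all symbols are independent and uniform. User $\ell$ sends
\begin{equation}\label{send}
x_\ell=\frac{\beta}{h_\ell}\Big(\val{U_\ell}+\sum_{k=1}^{m-1}\frac{\mu_{\ell+k}}{\mu_\ell}\val{V_{\ell,k}}\Big),
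\end{equation}
where $\beta>0$ is a scaling factor and $V_\ell=0$ for $\ell\notin\cK$. The receiver's output and the noiseless part of $y_\cS$ are
\begin{align}
y&=\beta\Big(\Big\langle\sum_{\ell=1}^K U_\ell\Big\rangle+\sum_{\ell\in\cK}\sum_{k=1}^{m-1}\frac{\mu_{\ell+k}}{\mu_\ell}\val{V_{\ell,k}}\Big)+z,\label{bob}\\
Z_\cS&\triangleq\beta\sum_{\ell\in\cS}\Big(\mu_\ell\val{U_\ell}+\sum_{k=1}^{m-1}\mu_{\ell+k}\val{V_{\ell,k}}\Big).\label{eve}
\end{align}

The third step is the outer code. Let $\bar R\triangleq(m-1)B-4$. Each active user independently draws $2^{N\bar R}$ codewords, each made of $N$ i.i.d.\ copies of $V_\ell$, and labels them by bit strings. It sends the codeword with a uniformly distributed label. The secret message is a prefix of this label. The jamming symbols are drawn privately and afresh in every channel use.

\subsection*{Proof of reliability}
The signal (\ref{bob}) has $\nu\triangleq|\cK|(m-1)+1$ directions, namely $1$ and the ratios that appear there. Call them $\psi_1,\dots,\psi_\nu$. Let $\cQ_D$ be the set of $\nu$-tuples $q$ of integer polynomials with degree less than $D$ in each variable and coefficients in $[-K2^D,K2^D)$. Put
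\[
\Psi(q)\triangleq\sum_{k=1}^\nu\psi_k\,q_k(a).
\]
By Lemma~\ref{field}, $\Psi(q)\ne0$ whenever $q\neq0$. For $q^{(1)},\dots,q^{(M)}$ independent and uniform on $\cQ_D$, define
\begin{equation}\label{Gdef}
X\triangleq\max_b|\Psi(q^{(b)})|,\qquad G\triangleq\mathbb E\big[X^{-1};\,X\ne0\big].
\end{equation}
Then $G\le G_D\triangleq\max_{q\in\cQ_D\setminus\{0\}}|\Psi(q)|^{-1}$, and $G_D$ does not depend on $M$.

Two different values of $(\sum_\ell U_\ell,V_\cK)$ give noiseless outputs that differ by $\beta\sum_b\xi_b\Psi(q^{(b)})$ for some nonzero element of $\cQ_D^M$. Fix such an element and let $\xi$ be uniform on $[0,1]^M$. Conditioning on all the $\xi_b$ except the one with the largest coefficient gives
\[
\Pr\Big(\Big|\sum_b\xi_b\Psi(q^{(b)})\Big|<\frac1\beta\Big)\le\frac{2}{\beta X}.
\]
These bounds add up to $2|\cQ_D|^MG/\beta$. We take $\beta\triangleq4|\cQ_D|^MG$. Then there is a $\xi$ for which the noiseless outputs are at least $1$ apart, and we fix it.

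Now $y$ and $\lfloor z\rfloor$ confine the noiseless output to a half-open interval of length $1$, so together they determine $V_\cK$. Hence $H(V_\cK|y)\le H(\lfloor z\rfloor)<3$. For every nonempty $\cA\subseteq\cK$ it follows that
\[
I(V_\cA;y\,|\,V_{\cK\setminus\cA})\ge|\cA|(m-1)B-3>|\cA|\bar R .
\]
By the MAC coding theorem, the probability of error in decoding the labels, averaged over the outer codebooks, vanishes.

It remains to check the power. We have $M\log|\cQ_D|=\nu B+\nu MD^\tau\log(2K)$, and every symbol satisfies $|\val{p}|\le M2^{c_1D}$. Therefore $|x_\ell|\le\sqrt P$ in every channel use, provided that
\begin{equation}\label{power}
\tfrac12\log P\ge\nu B+c_2(MD^\tau+D)+\log G .
\end{equation}

\subsection*{Proof of secrecy}
We first bound the leakage of the inner code.

\begin{lemma}\label{leak}
There is a constant $c_3$ such that, with $\lambda\triangleq c_3MD^\tau$, all $\cS\subseteq[K]$ and $\cA\subseteq\cS\cap\cK$ satisfy
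\[
I(V_\cA;Z_\cS)\le\big[m-|\cS|\big]^+B+\lambda .
\]
If $\cA\ne\cS\cap\cK$, then $I(V_\cA;Z_\cS)\le\lambda$.
\end{lemma}
\begin{IEEEproof}
Write (\ref{eve}) as $Z_\cS=\beta\sum_\alpha\mu_{i(\alpha)}\val{p_\alpha}$, a sum over at most $K^2$ independent uniform symbols $p_\alpha$. Suppose that we can mark $n\le m$ of these symbols so that none of them belongs to $V_\cA$ and their indices $i(\alpha)$ are distinct. Extend these indices to a set $\mathcal J\subseteq[K]$ of size $m$. By Lemma~\ref{field}(i), there are integer polynomials $\Delta\neq0$ and $f_{ij}$, depending only on $\mathcal J$, such that
\[
\Delta(a)\,\mu_i=\sum_{j\in\mathcal J}f_{ij}(a)\,\mu_j\qquad\forall i\in[K].
\]
For $i\in\mathcal J$ we have $f_{ii}=\Delta$, and $f_{ij}=0$ if $j\ne i$.

For $j\in\mathcal J$, define the $M$-tuple of polynomials $F_j\triangleq\sum_\alpha f_{i(\alpha)j}\,p_\alpha$, and let $F\triangleq(F_j)_{j\in\mathcal J}$. Then
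\begin{align*}
I(V_\cA;Z_\cS)&\stackrel{(a)}{\le}H(F)-H(F|V_\cA)\\
&\stackrel{(b)}{\le}mM(D+c_4)^{\tau+1}-H(F|V_\cA)\\
&\stackrel{(c)}{\le}mM(D+c_4)^{\tau+1}-nB\\
&\le(m-n)B+c_3MD^\tau .
\end{align*}
Here (a) holds because $\Delta(a)Z_\cS=\beta\sum_{j\in\mathcal J}\mu_j\val{F_j}$, so $Z_\cS$ is a function of $F$. For (b), $F$ consists of $mM$ polynomials. Each has degree less than $D+c_4$ in each variable, and each coefficient takes at most $2^{D+c_4}$ values. For (c), condition on all the unmarked symbols, which include $V_\cA$. Then $F_{i(\alpha)}$ reveals $\Delta p_\alpha$, and hence $p_\alpha$, for every marked $\alpha$.

Marking jamming symbols gives $n=\min(m,|\cS|)$. If an active user $\ell\in\cS$ lies outside $\cA$, marking its symbols $U_\ell,V_{\ell,1},\dots,V_{\ell,m-1}$ gives $n=m$.
\end{IEEEproof}

The outer code removes this leakage by the standard resolvability argument~\cite{Hay,YA}, which we include. Let $W'_\ell$ be the label of user $\ell$ without its last $N\rho$ bits, and suppose that
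\begin{equation}\label{res}
|\cA|\,\rho>I(V_\cA;Z_\cS)\quad\text{for all nonempty }\cA\subseteq\cS\cap\cK .
\end{equation}
Let $(\mathbf V,\mathbf Z)$ consist of $N$ i.i.d.\ copies of $(V_{\cS\cap\cK},Z_\cS)$, with law $\pi$. For a given codebook, $I(W'_\cS;Z_\cS^N)$ is at most the average divergence of the law of $Z_\cS^N$ given $W'_\cS$ from the law of $\mathbf Z$. Averaging over the codebooks, for $0<s\le1$,
\begin{align*}
\mathbb E\,I(W'_\cS;Z^N_\cS)
&\stackrel{(a)}{\le}\mathbb E\log\Big(1+\sum_{\cA\ne\emptyset}\frac{\pi(\mathbf Z|\mathbf V_\cA)}{2^{N|\cA|\rho}\,\pi(\mathbf Z)}\Big)\\
&\stackrel{(b)}{\le}\frac{\log e}{s}\sum_{\cA\ne\emptyset}2^{-Ns\left(|\cA|\rho-I(V_\cA;Z_\cS)-O(s)\right)} .
\end{align*}
Step (a) is Jensen's inequality over the codewords that are not sent. Among the tuples of labels with the given prefixes, a fraction at most $2^{-N|\cA|\rho}$ agree with the sent tuple exactly on $\cA$, and each of these has mean likelihood $\pi(\mathbf Z|\mathbf V_\cA)$. Step (b) uses $\ln(1+\sum_i t_i)\le s^{-1}\sum_i t_i^s$ and a Taylor expansion at $s=0$ of the single-letter moment, which is valid since the alphabets are finite. For small $s$, the bound vanishes as $N\to\infty$ by (\ref{res}). So does $\mathbb E\,I(W'_\cS;\by_\cS)$, by data processing.

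Now set
\begin{equation}\label{rho}
\rho_T\triangleq\frac{[T-\tau]^+}{K-T}\,B+\lambda+1 .
\end{equation}
If $|\cS|\ge K-T$, then $m-|\cS|\le T-\tau$. Lemma~\ref{leak} thus shows that $\rho_T$ satisfies (\ref{res}) for all such $\cS$ in two cases: when $T\le\tau$ and $\cK$ is arbitrary, and when $T>\tau$ and $\cK=[K]$. There are finitely many pairs $(T,\cS)$. Hence one sequence of codebooks is reliable and keeps the prefixes of rate $\bar R-\rho_T$ secret from $T$ corrupted users, for all these $T$ simultaneously.

\subsection*{Achievability in Theorems \ref{th1} and \ref{th2}}
Take $\tau=T$, and treat the last $N\rho_T$ bits of each label as private randomness. Subject to (\ref{power}), every active user achieves
\begin{equation}\label{rate}
R_\ell=\big[(m-1)B-c_3MD^T-5\big]^+ .
\end{equation}
For $\mathbf d\in\cD_T$, put $u\triangleq1-\sum_jd_j$. The constraints $0\le d_\ell\le(m-1)u$ say that $(u,\mathbf d)$ lies in the cone over a cube. This cone is generated by the vectors $(1,(m-1)\mathbf 1_\cK)$, where $\mathbf 1_\cK$ is the indicator of $\cK\subseteq[K]$. So $\cD_T$ is the convex hull of $0$ and the points $\frac{m-1}{\nu}\mathbf 1_\cK$. By time sharing, it suffices to treat these points.

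For Theorem~\ref{th1}, fix $D$, and let $M$ be the largest integer that satisfies (\ref{power}) with $G_D$ in place of $G$. As $P\to\infty$,
\begin{equation}\label{lim}
\frac BC\to\frac1{\nu+c_2/D},\qquad\text{while}\quad\frac\lambda B=\frac{c_3}{D}.
\end{equation}
Letting $D$ grow slowly enough with $P$ gives $R_\ell/C\to\frac{m-1}{\nu}$.

For Theorem~\ref{th2}, Lemma~\ref{dio} in the Appendix gives, for almost all gains, a fixed $M$ for which $G$ is bounded uniformly in $D$. Replace $G$ in (\ref{power}) by this bound. Since $T\ge1$, the right side becomes $\nu MD^{T+1}+O(D^T)$. For large $P$, the largest admissible $D$ therefore satisfies $D=O(C^{1/(T+1)})$ and $\nu B\ge C-O(D^T)$. Then (\ref{rate}) gives (\ref{inner}). For bounded $P$, the rates in (\ref{inner}) are zero once $c$ is large enough.

\subsection*{Achievability in Theorem \ref{th3}}
Let $\phi_T(d)$ be the minimum of $d$ and the right side of (\ref{graded}). It is piecewise affine, with a single break at $d=d_T^*$. It suffices to attain $s_T=\phi_T(d)$ for all $T$, with equal rates for all users, at the values
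\[
0<d^*_{K-2}<\dots<d^*_1<d^*_0<1 .
\]
Time sharing then covers the values in between, and shortening the prefixes covers smaller $s_T$. The value $d=0$ is trivial.

For $d=d_\tau^*$, use the scheme with parameter $\tau$ and $\cK=[K]$, and let the whole label be the message. By (\ref{rho}) and (\ref{lim}), we obtain $d=K(m-1)/\nu=d^*_\tau$ and
\[
s_T=\frac K\nu\Big(m-1-\frac{[T-\tau]^+}{K-T}\Big).
\]
For $T\le\tau$ this equals $d$. For $T>\tau$ it equals $\frac{K-T-1}{K-T}\cdot\frac{Km}{\nu}$, and $\frac{Km}{\nu}=K-(K-1)d$. In both cases $s_T=\phi_T(d)$.

For $d=1$, use the alignment of~\cite{BMK,BS}. There is no jamming, and $x_\ell=\beta\val{V_\ell}/g_\ell$, where $V_\ell$ is a single symbol with $\tau=0$. The proof of reliability applies with $\bar R=B-4$ and the $\nu=K$ rationally independent directions $1/\mu_\ell$. The signal $Z_\cS$ is a function of $\sum_{\ell\in\cS}V_\ell$. This sum has entropy at most $B+M\log K$, and its entropy given $V_\cA$ is at least $B$ if $\cA\ne\cS$. So (\ref{res}) holds for $|\cS|\ge K-T$ with $\rho=\frac{B}{K-T}+M\log K+1$. In the limit, $s_T=1-\frac1{K-T}=\phi_T(1)$.

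\subsection*{Proof of the converse}
We prove Proposition~\ref{conv}. For an input $\bx$ and gains $|b|\ge|b'|>0$,
\begin{equation}\label{gain}
0\le I(\bx;b\bx+\bz)-I(\bx;b'\bx+\bz)\le N\log|b/b'| .
\end{equation}
The lower bound is data processing. For the upper bound, write $I(\bx;b\bx+\bz)=\mathsf h(\bx+\bz/b)-\mathsf h(\bz/b)$ in terms of differential entropy, and use $\mathsf h(\bx+\bz/b)\le\mathsf h(\bx+\bz/b')$. The same bounds hold conditionally on a message.

Put $J_j(b)\triangleq I(\bx_j;b\bx_j+\bz|W'_j)$. The inputs are independent, so $I(\bx_{[K]};\by)\le NC$. They remain independent given the messages. With Fano's inequality, this yields
\begin{align}
J_j(h_j)&\le I(\bx_j;h_j\bx_j+\bz|W_j)+N(R_j-R_j')\nonumber\\
&\le I(\bx_{[K]};\by|W_{[K]})+N(R_j-R'_j)\nonumber\\
&\le N(C-R_\Sigma+R_j-R_j')+o(N).\label{J}
\end{align}
Next, omitting terms that are $o(N)$,
\begin{align*}
NR_i'&\stackrel{(a)}{\le}I(\bx_i;h_i\bx_i+\bz)-J_i(h_i)\\
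&\stackrel{(b)}{\le}I(\bx_i;g_i\bx_i+\bz)-J_i(g_i)+N\gamma_i\\
&\stackrel{(c)}{\le}I(\bx_\cS;\by_\cS)-J_i(g_i)+N\gamma_i\\
&\stackrel{(d)}{\le}I(\bx_\cS;\by_\cS|W'_\cS)-J_i(g_i)+N\gamma_i\\
&\stackrel{(e)}{\le}\sum_{j\in\cS\setminus\{i\}}J_j(g_j)+N\gamma_i\\
&\stackrel{(f)}{\le}\sum_{j\in\cS\setminus\{i\}}J_j(h_j)+N\gamma .
\end{align*}
The right side of (a) is $I(W_i';h_i\bx_i+\bz)$, so (a) is Fano's inequality with the other inputs revealed. In (b), by (\ref{gain}), both informations move in the same direction by at most $N\gamma_i$. Step (c) holds since $I(\bx_i;g_i\bx_i+\bz)=I(\bx_i;\by_\cS|\bx_{\cS\setminus\{i\}})$, and (d) is the secrecy assumption. For (e), the chain rule and conditional independence give $I(\bx_\cS;\by_\cS|W'_\cS)\le\sum_{j\in\cS}J_j(g_j)$. Step (f) is (\ref{gain}) again. Together with (\ref{J}), this proves (\ref{key}).

Taking $W'_\ell=W_\ell$ and $|\cS|=K-T$ gives (\ref{outer}), and hence the converses in Theorems~\ref{th1} and~\ref{th2}. For Theorem~\ref{th3}, the bound $d\le1$ is clear. Take $W_\ell'=W_\ell^{(T)}$, and average (\ref{key}) over all pairs $(\cS,i)$ with $|\cS|=K-T$ and $i\in\cS$. Dividing by $C$ and letting $P\to\infty$ gives
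\[
\frac{s_T}{K}\le(K-T-1)\Big(1-d+\frac{d-s_T}{K}\Big),
\]
which rearranges to (\ref{graded}).\hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor}}
The converse is Proposition~\ref{conv} with user $j$ as the eavesdropper and $\cS=[K]\setminus\{j\}$. For almost all gains, the numbers $g_{j\ell}/h_\ell$ are algebraically independent. Choose auxiliary reals $\mu_1,\dots,\mu_K$ that are algebraically independent over the field they generate. Run the scheme with $\tau=1$, after appending the numbers $b_{j\ell}\triangleq g_{j\ell}/(h_\ell\mu_\ell)$ to $a$. The exponent $\tau$ in $B$, $\lambda$ and (\ref{power}) is replaced by the new number of variables. Lemma~\ref{field} persists, since we have adjoined independent transcendentals to $\F$. User $j$ observes (\ref{eve}) with each symbol of user $\ell$ multiplied by the variable $b_{j\ell}$. This multiplication is injective and raises a degree by one, so the proof of Lemma~\ref{leak} applies to each of the $K$ observations. The rest is as in Theorem~\ref{th1}.\hfill$\blacksquare$

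\section{Conclusion}
For generic gains, we found the secure DoF region of the Gaussian wiretap MAC with $T$ passively corrupted users, and the optimal tradeoff between total and secret DoF when $T$ is not fixed. Two honest users, whose identities nobody needs to know, suffice for $\frac{K}{K+1}$ secure DoF. For almost all gains, the inner and outer bounds differ by $O\big((\log P)^{T/(T+1)}\big)$. The implied constant is not explicit, so the result gives no numerical guarantee at moderate SNR. We have not shown that the exponent $T/(T+1)$ is necessary, and we leave open whether a bounded gap is possible for $T\ge1$.

\begin{thebibliography}{99}
\bibitem{TY2} E.~Tekin and A.~Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.
\bibitem{BMK} G.~Bagherikaram, A.~S.~Motahari, and A.~K.~Khandani, ``On the secure degrees-of-freedom of the multiple-access-channel,'' arXiv:1003.0729.
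\bibitem{XU1} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.
\bibitem{XU2} J.~Xie and S.~Ulukus, ``Secure degrees of freedom regions of multiple access and interference channels: The polytope structure,'' arXiv:1404.7478.
\bibitem{BS} P.~Babaheidarian and S.~Salimi, ``Compute-and-forward can buy secrecy cheap,'' in \emph{Proc. IEEE ISIT}, 2015, arXiv:1504.05862.
\bibitem{BSP} P.~Babaheidarian, S.~Salimi, and P.~Papadimitratos, ``Finite-SNR regime analysis of the Gaussian wiretap multiple-access channel,'' arXiv:1510.01258.
\bibitem{TY1} E.~Tekin and A.~Yener, ``The Gaussian multiple access wire-tap channel,'' arXiv:cs/0605028.
\bibitem{BU} K.~Banawan and S.~Ulukus, ``Secure degrees of freedom in networks with user misbehavior,'' \emph{Entropy}, vol.~21, no.~10, 2019.
\bibitem{LP} Y.~Liang and H.~V.~Poor, ``Multiple-access channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~3, 2008.
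\bibitem{CJ} V.~R.~Cadambe and S.~A.~Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.
\bibitem{Mot} A.~S.~Motahari, S.~Oveis-Gharan, M.~A.~Maddah-Ali, and A.~K.~Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.
\bibitem{MS} R.~J.~McEliece and D.~V.~Sarwate, ``On sharing secrets and Reed--Solomon codes,'' \emph{Commun. ACM}, vol.~24, no.~9, 1981.
\bibitem{JSJ} Z.~Jia, H.~Sun, and S.~A.~Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, 2019.
\bibitem{Hay} M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, 2011.
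\bibitem{YA} M.~H.~Yassaee and M.~R.~Aref, ``Multiple access wiretap channels with strong secrecy,'' in \emph{Proc. IEEE ITW}, 2010.
\bibitem{Mik} S.~V.~Mikhailov, ``Transcendence type for almost all points in real $m$-space,'' \emph{Sbornik: Mathematics}, vol.~198, no.~10, 2007.
\bibitem{Nes} Yu.~V.~Nesterenko, ``Order function for almost all numbers,'' \emph{Mat. Zametki}, vol.~15, no.~3, 1974.
\bibitem{BG} Yu.~A.~Brudnyi and M.~I.~Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR-Izv.}, vol.~7, 1973.
\bibitem{Kau} R.~Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol.~15, 1968.
\end{thebibliography}

\section*{Appendix}
The quantity $G$ in (\ref{Gdef}) is a discrete energy, and the random choice of $\xi$ follows the energy method for projections~\cite{Kau}. We bound $G$ with two published results.

\emph{Transcendence type} (Mikhailov~\cite{Mik}; Nesterenko~\cite{Nes} for $\tau=1$). For almost every $a\in\mathbb R^\tau$ there is a constant $c(a)$ such that every nonzero integer polynomial $f$ in $\tau$ variables satisfies
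\begin{equation}\label{mik}
\ln|f(a)|\ge-c(a)\,\big(\deg f+\ln\|f\|\big)^{\tau+1},
\end{equation}
where $\|f\|$ is the largest absolute value of a coefficient.

\emph{Sublevel sets} (from the Remez inequality of~\cite{BG}). For every bounded cube $\mathcal I\subset\mathbb R^m$ and integer $\kappa\ge1$ there is a constant $c(\mathcal I,\kappa)$ such that, for all $\delta>0$ and all nonzero real polynomials $f$ of degree at most $\kappa$,
\begin{equation}\label{remez}
\mathrm{Vol}\{\theta\in\mathcal I:|f(\theta)|\le\delta\|f\|\}\le c(\mathcal I,\kappa)\,\delta^{1/\kappa}.
\end{equation}

\begin{lemma}\label{dio}
Let $\tau\ge1$ and fix $\cK$. For almost all gains there is an integer $M$ for which $G$ is bounded uniformly in $D$.
\end{lemma}
\begin{IEEEproof}
The map $(\mu_1,\dots,\mu_K)\mapsto(a,\theta)$ is rational, and by (\ref{checks}) it has a rational inverse. It is therefore enough to prove the claim for almost all $(a,\theta)$. Say that a nonzero $\nu$-tuple $q$ of integer polynomials has \emph{size at most} $n$ if its degrees in each variable are less than $n$ and its coefficients are less than $2^n$ in absolute value. We first show that, for almost all $(a,\theta)$, there is a constant $c_5>0$ such that
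\begin{equation}\label{sep}
|\Psi(q)|>2\eta_n,\qquad\eta_n\triangleq2^{-c_5n^{\tau+1}},
\end{equation}
for all $n\ge1$ and all $q$ of size at most $n$.

Write $\psi_k=\chi_k/\chi_0$ with fixed integer polynomials $\chi_0,\dots,\chi_\nu$ in $(a,\theta)$ of degree at most $\kappa$. By Lemma~\ref{field}, $\sum_{k\ge1}\chi_kq_k$ is a nonzero polynomial. View it as a polynomial in $\theta$. Its coefficients are integer polynomials $f$ in $a$, and the nonzero ones have $\deg f+\ln\|f\|=O(n)$. Fix an $a$ for which (\ref{mik}) holds. Then some coefficient has absolute value at least $2^{-c_6n^{\tau+1}}$ at $a$.

There are at most $2^{2\nu n^{\tau+1}}$ tuples of size at most $n$. Apply (\ref{remez}) to each of them with $\delta=2^{-3\kappa\nu n^{\tau+1}}$. The exceptional $\theta\in\mathcal I$ have total volume at most $c(\mathcal I,\kappa)2^{-\nu n^{\tau+1}}$, which is summable in $n$. By the Borel--Cantelli lemma, for almost every $\theta$ the bound (\ref{sep}) holds for all large $n$ with a suitable $c_5$. The remaining values of $n$ involve finitely many nonzero numbers $\Psi(q)$, and are covered by increasing $c_5$. Fubini's theorem completes the proof of (\ref{sep}).

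Now let $1\le n\le D$. Since $2^n$ divides $2K2^D$, the set $\cQ_D$ is a disjoint union of translates of $\cP_n^\nu$. Two distinct elements of one translate differ by a tuple of size at most $n$. By (\ref{sep}), each translate contains at most one $q$ with $|\Psi(q)|\le\eta_n$. Hence
\[
\Pr(X\le\eta_n)\le|\cP_n|^{-\nu M}\le2^{-Mn^{\tau+1}} .
\]
Also, every nonzero $q\in\cQ_D$ has size at most $D+K$, so $X\ne0$ implies $X>\eta_{D+K}$. If $0<X\le\eta_1$, the largest $n\le D$ with $X\le\eta_n$ therefore satisfies $X>\eta_{n+K}$. It follows that
\begin{align*}
G&\le\eta_1^{-1}+\sum_{n=1}^D\eta_{n+K}^{-1}\Pr(X\le\eta_n)\\
&\le2^{c_5}+\sum_{n\ge1}2^{\left(c_5(K+1)^{\tau+1}-M\right)n^{\tau+1}} .
\end{align*}
Any $M\ge c_5(K+1)^{\tau+1}+1$ gives $G\le2^{c_5}+1$ for all $D$.
\end{IEEEproof}

\end{document}
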